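# A Short Proof of Approximate Simulation for Template-Based Whole-Body Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurtz, Wensing, and Lin proved that, under an energy-shaping interface, a floating-base robot robustly approximately simulates a single-integrator model of its center of mass, provided the states stay in compact sets and the inputs are bounded. We give a shorter proof for the same interface, the same Lyapunov-like function, and the full range of parameters. The output bound is a completed square. The decay estimate is an exact identity, obtained by adding the balance laws for energy and linear momentum. We recover the original invariant set, with a precision at least as good. When the mass matrix and the translation generator are uniformly bounded and the free parameter of the Lyapunov-like function is small, the same identity gives an ultimate error bound that depends only on the inputs and requires no compact state constraints.

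## I. Introduction

Walking motions are usually planned on a template, such as the Linear Inverted Pendulum (LIP) [2], and then tracked by a whole-body controller. Such a plan is useful only if the robot's center of mass (CoM) stays near that of the template.

Several kinds of guarantee are available. Poulakakis and Grizzle embed a template exactly in the dynamics of a hopper [3]. Approximate simulation [4] asks only for a bounded output error, and it was applied to centroidal dynamics in [5]. Kurtz, Wensing, and Lin [1] extended it to the full rigid-body dynamics. Their proof, the only one we know of, treats the robot much like a general manipulator. It establishes positivity by a Schur complement and a minimum eigenvalue, invokes the skew-symmetry of $\dot M-2C$, and differentiates a cross term through the equations of motion. This leaves a long remainder involving $\dot J$, $C$, and $M^{-1}$.

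In this letter, we use the fact that a floating-base robot can be translated rigidly. The cross term is the product of the tracking error and the total linear momentum, so Newton's second law gives its derivative. If we also split off a suitable part of the damping, the whole computation takes three lines. The proof needs no Schur complement, eigenvalue, matrix inverse, or derivative of a matrix. The resulting identity also gives passivity and, under the boundedness assumptions above, the state-independent estimate asked for in [1, Remark 2].

The theorem, the interface, and the Lyapunov-like function are due to [1], and our ingredients are classical. Adding a cross term to the energy goes back at least to Koditschek [6] and to Wen and Bayard [7]. Our shifted velocity resembles the sliding variable of Slotine and Li [8]. The presence of Newton's equation within floating-base dynamics is explained by Wieber [9]. For a point mass with suitable damping, our identity reduces to a known first integral of the damped oscillator [10], [11]. Our contribution is the way these ingredients are combined to prove the theorem.

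Section II recalls the definition of approximate simulation. Section III contains the proofs, Section IV examines a point mass, and Section V concludes.

## II. Background

Let $\Sigma_1$ and $\Sigma_2$ be control systems with states $x_i\in\mathcal X_i$, inputs $u_i$, and outputs $y_i$ in a common Euclidean space. The system $\Sigma_1$ is also subject to a disturbance with values in a set $\mathcal D$.

**Definition 1** ([4], [1]). A set $\mathcal R\subseteq\mathcal X_1\times\mathcal X_2$ is a *robust approximate simulation relation of precision* $\epsilon$ if:

1. $\|y_1-y_2\|\le\epsilon$ on $\mathcal R$;
2. from each point of $\mathcal R$, for every trajectory of $\Sigma_2$ and every admissible disturbance, some trajectory of $\Sigma_1$ keeps $(x_1,x_2)$ in $\mathcal R$ for all $t\ge0$.

It suffices to find a feedback $u_1=u_1(x_1,x_2,u_2)$, called an *interface*, and a function $\mathcal V$ that bounds the output error and has a forward invariant sublevel set.

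As in [1], we assume that closed-loop trajectories exist for all $t\geq 0$. Saying that a state is *constrained* to a set is the hypothesis that these trajectories remain there. Inputs are measurable and locally bounded, and differential relations hold almost everywhere.

With compact state sets, the existence of some finite $\epsilon$ is immediate. The substance of the theorem in [1] is therefore its particular certificate, level, and precision, and we recover all three.

## III. Main Results

### A. Model Hierarchy

The whole-body model $\Sigma_1$ is a floating-base robot of total mass $m$, with state $x_1=(q,\dot q)$ and dynamics

$$M(q)\ddot q+C(q,\dot q)\dot q+\tau_g=u_1+\tau_{ext}.\tag{1}$$

Here $M\succ0$, $\tau_g$ is the gravity term, and $\tau_{ext}$ is the disturbance. The output $y_1$ is the CoM position, and $\dot y_1=J\dot q$. Following [1, Theorem 1], we take as input the total generalized force $u_1$ due to joint torques and contacts. How this force is realized is a separate question, which we do not study.

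The CoM model $\Sigma_2$ is $\dot x_2=u_2$, $y_2=x_2\in\mathbb R^3$. The LIP model $\Sigma_3$ has state $x_3=(y_3,v_3)$, and we need only that $\dot y_3=v_3$. These two models are linked by

$$u_2=v_3+K(x_2-y_3),\qquad K\text{ Hurwitz}.\tag{2}$$

Let the robot's mass elements $m_i$ have positions $r_i(q)$ and Jacobians $J_i$. Sums over $i$ may be read as integrals over the links. By definition of $M$ and $J$, and by d'Alembert's principle,

$$M=\sum_i m_iJ_i^TJ_i,\qquad mJ=\sum_i m_iJ_i,\qquad F:=M\ddot q+C\dot q=\sum_i m_iJ_i^T\ddot r_i.\tag{3}$$

Since the base floats, there is a continuous matrix $E(q)$ such that the generalized velocity $Ea$ translates the entire robot with velocity $a\in\mathbb R^3$. That is,

$$J_iE=I\quad\text{for all }i.$$

We call $E$ the *translation generator*. If the first three coordinates give the world position of the base, then $E=[\,I\ \ 0\,]^T$. Finally, we write

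$$T=\tfrac12\dot q^TM\dot q,\qquad p=mJ\dot q=\sum_i m_i\dot r_i,\qquad e=y_1-y_2$$

for the kinetic energy, the linear momentum, and the tracking error.

### B. Approximate Simulation from Two Balance Laws

The interface and the Lyapunov-like function of [1] are

$$u_1=\tau_g-2\kappa J^Te-K_D(\dot q-J^Tu_2),\tag{4}$$

$$\mathcal V=\frac1\kappa T+\alpha\,e^Tp+\|e\|^2.\tag{5}$$

Expression (5) is the quadratic form [1, (9)] written out, with task-space inertia $\Lambda=mI$. Set $\lambda=\alpha\kappa$, and split the damping as

$$K_D=\lambda(M+mJ^TJ)+D,$$

which defines $D(q)$. The remainder in our decay identity will be

$$\rho=(\dot q+\lambda Ee)^Tf-g^Tu_2,\quad\text{where}\quad f=\tau_{ext}+K_DJ^Tu_2-D\dot q,\quad g=2\kappa e+\lambda p.\tag{6}$$

**Theorem 1** ([1, Theorem 1]). *Let $x_1,x_2$ be constrained to compact sets $\mathcal X_1,\mathcal X_2$, and let $u_2,\tau_{ext}$ take values in bounded sets $\mathcal U_2,\mathcal D$. Let $\kappa>0$, let $K_D\succ0$ be symmetric, and let $\alpha$ satisfy*

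$$0<\alpha<\frac1{\sqrt{\kappa m/2}},\qquad \frac1\kappa K_D-\alpha mJ^TJ\succeq\alpha M\ \text{ on }\mathcal X_1.\tag{7}$$

*Then $\mathcal V\ge0$, and the supremum $\bar\rho$ of $\rho$ over these four sets is finite. For every $c\ge\max\{0,\bar\rho/(2\alpha\kappa^2)\}$, the set*

$$\mathcal R_c=\{(x_1,x_2)\in\mathcal X_1\times\mathcal X_2:\mathcal V\le c\}$$

*is forward invariant under (4). It is a robust approximate simulation relation between $\Sigma_1$ and $\Sigma_2$ of precision*

$$\epsilon=\sqrt{\frac{c}{1-\alpha^2\kappa m/2}}.\tag{8}$$

In our notation, the conditions (7) say that $\lambda>0$, that $\gamma:=\kappa-m\lambda^2/2>0$, and that $D\succeq0$. All the mechanics we need is contained in the following lemma.

**Lemma 1.** *We have $ME=mJ^T$ and $JE=I$. Along any motion, $\dot T=\dot q^TF$ and $\dot p=E^TF$.*

*Proof.* Multiply the first two formulas of (3) on the right by $E$. Multiply the third on the left by $\dot q^T$ and by $E^T$, obtaining $\sum_i m_i\dot r_i^T\ddot r_i=\dot T$ and $\sum_i m_i\ddot r_i=\dot p$. ∎

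*Proof of Theorem 1.* Let $W=\kappa\mathcal V=T+\lambda e^Tp+\kappa\|e\|^2$. Completing the square gives

$$W=\tfrac12\sum_i m_i\|\dot r_i+\lambda e\|^2+\gamma\|e\|^2\ \ge\ \gamma\|e\|^2.\tag{9}$$

Thus $\mathcal V\ge0$, and $\|e\|\le\epsilon$ on $\mathcal R_c$.

Substituting (4) into (1) gives $F=f-\lambda M\dot q-J^Tg$. By Lemma 1 and the product rule,

$$\begin{aligned}
\dot T&=\dot q^Tf-2\lambda T-g^T\dot y_1,\\
\dot p&=E^Tf-\lambda p-g,\\
\dot W&=\dot T+\lambda e^T\dot p+g^T(\dot y_1-u_2)=\rho-\lambda\,(2T+\lambda e^Tp+e^Tg).
\end{aligned}$$

The last parenthesis equals $2W$, so

$$\boxed{\ \dot W=-2\lambda W+\rho.\ }\tag{10}$$

The function $\rho$ is continuous, so $\bar\rho<\infty$. Since $\rho\le2\lambda\kappa c$, identity (10) shows that $\exp(2\lambda t)(W-\kappa c)$ is nonincreasing. Hence $\mathcal R_c$ is forward invariant. ∎

**Remark 1** (The constants of [1]). The proof is complete, but we should check that nothing has been lost. In [1], the level is $c_0=\sup(OT)/(2\alpha\kappa)$ and the precision is $\sqrt{c_0/\beta}$. (If $c_0<0$, that relation is empty.) Here $\beta$ is the least eigenvalue over $\mathcal X_1$ of the quadratic form $\mathcal V$ in $(\dot q,e)$. With $mM^{-1}J^T=E$, the "other terms" of [1] read

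$$OT=z^Te+\Big(\tfrac1\kappa JK_D\dot q-\alpha p\Big)^Tu_2+\tfrac1\kappa\dot q^T\tau_{ext},$$

$$z=-2u_2+\alpha m\dot J\dot q+\alpha E^T\big(K_D(J^Tu_2-\dot q)+\tau_{ext}-C\dot q\big)+2\alpha\lambda p.$$

Comparing $\dot p=mJ\ddot q+m\dot J\dot q$ with $\dot p=E^TF$ shows that $m\dot J\dot q=E^TC\dot q$. Also, $E^TK_D\dot q=E^TD\dot q+2\lambda p$. Therefore $z=-2u_2+\alpha E^Tf$, and

$$\kappa\,OT=\rho+\dot q^TD\dot q\ \ge\ \rho .$$

So $c=c_0$ is allowed in Theorem 1. This comparison is the only place where the second condition in (7) is used.

Next, evaluate the quadratic form at $\dot q=-\lambda Ee$. The sum in (9) vanishes, which gives $\beta\le\gamma/\kappa=1-\alpha^2\kappa m/2$. Hence (8), with $c=c_0$, is at most $\sqrt{c_0/\beta}$.

The derivation of (10) is valid for every real $\lambda$, and the case $\lambda=0$ gives passivity.

**Corollary 1** (cf. [1, Corollary 1]). *Under (4), the energy $H=T+\kappa\|e\|^2$ satisfies*

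$$\dot H=-\dot q^TK_D\dot q+\dot q^T\tau_{ext}+(JK_D\dot q-2\kappa e)^Tu_2.$$

*Thus, for $\kappa>0$ and $K_D\succ0$, the closed loop is passive from $(\tau_{ext},u_2)$ to $(\dot q,\ JK_D\dot q-2\kappa e)$.*

*Proof.* Put $\lambda=0$ in (6) and (10). ∎

The term $2\kappa e$ is printed with the opposite sign in [1, (13)]. The sign above agrees with $\partial\|e\|^2/\partial x_2=-2e^T$.

We now pass to the template.

**Theorem 2** ([1, Theorem 2]). *Assume the hypotheses of Theorem 1, with $u_2$ generated by (2). In particular, the resulting $x_2$ and $u_2$ stay in $\mathcal X_2$ and $\mathcal U_2$. If $(x_1(0),x_2(0))\in\mathcal R_c$, then*

$$\|y_1(t)-y_3(t)\|\le\epsilon+\|\exp(Kt)(x_2(0)-y_3(0))\|.$$

*Moreover, for LIP trajectories with $y_3\in\mathcal X_2$ and $v_3\in\mathcal U_2$, the set $\{(x_1,x_3):(x_1,y_3)\in\mathcal R_c\}$ is a robust approximate simulation relation of precision $\epsilon$ between $\Sigma_1$ and $\Sigma_3$.*

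*Proof.* By (2), $\delta=x_2-y_3$ solves $\dot\delta=K\delta$. The bound follows from Theorem 1 and the triangle inequality. For the last claim, start at $x_2(0)=y_3(0)$. Then $x_2\equiv y_3$ and $u_2\equiv v_3$, and Theorem 1 applies. ∎

### C. A State-Independent Precision

The number $\bar\rho$ is a supremum over states. Remark 2 of [1] asks whether the interface (4) also gives State-Independent Input to Output Stability (SIIOS) [12]. Since $\alpha$ does not appear in (4), we may decrease it without changing the controller. This lets the damping absorb the state-dependent part of $\rho$.

**Corollary 2.** *Impose no state constraints, but suppose that $E$ is bounded and $M\preceq\mu I$ over all configurations. Fix $\kappa>0$ and a symmetric $K_D\succ0$. For all sufficiently small $\alpha>0$, every trajectory under (4) satisfies*

$$\gamma\|e(t)\|^2\le W(t)\le\exp(-\lambda t)\,W(0)+\frac\sigma\lambda,\tag{11}$$

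*where*

$$\sigma=2\|K_D^{-1}\|\,\|\tau_{ext}\|_\infty^2+2\Big(\frac{\mu\|K_D\|}{m}+\frac\kappa\lambda\Big)\|u_2\|_\infty^2 .$$

*It suffices that $4\lambda\mu I\preceq K_D$ and $\lambda E^TK_DE\preceq\gamma I$ at every configuration.*

The boundedness assumptions hold, for example, when the joints are revolute and the base is described by its world position and Euler angles.

*Proof.* Both conditions on $\lambda$ hold when $\lambda$ is small, because $\gamma\to\kappa$ as $\lambda\to0$. The second forces $\gamma>0$.

The Cauchy–Schwarz inequality gives $\|p\|^2\le2mT$, that is, $mJ^TJ\preceq M$. Hence $\|J\|^2\le\mu/m$ and $\frac12K_D\preceq D\preceq K_D$.

Put $s=\dot q+\lambda Ee$ and $w=\tau_{ext}+K_DJ^Tu_2$. Applying Young's inequality twice and then (9),

$$\begin{aligned}
s^Tf&=-s^TDs+s^Tw+\lambda s^TDEe\\
&\le\tfrac12w^TD^{-1}w+\tfrac12\lambda^2e^TE^TDEe\ \le\ w^TK_D^{-1}w+\tfrac\lambda2W.
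\end{aligned}$$

Since $\lambda^2\|p\|^2\le2m\lambda^2T\le4\kappa T$, expanding $\|g\|^2$ gives $\|g\|^2\le4\kappa W$. Therefore

$$|g^Tu_2|\le\tfrac\lambda2W+\tfrac{2\kappa}\lambda\|u_2\|^2.$$

Finally, $w^TK_D^{-1}w\le2\|K_D^{-1}\|\|\tau_{ext}\|^2+2(\mu/m)\|K_D\|\|u_2\|^2$. Substituting these three bounds in (10) gives $\dot W\le-\lambda W+\sigma$. Integrating and using (9) yields (11). ∎

**Remark 2.** Estimate (11) is SIIOS for the output $\sqrt{\mathcal V}$, which dominates a fixed multiple of the tracking error. The ultimate bound $\sqrt{\sigma/(\lambda\gamma)}$ on $\|e\|$ does not depend on the initial state, and it vanishes when the inputs do. The transient term cannot depend on $e(0)$ alone. Indeed, with zero inputs, a robot that has $e(0)=0$ and $p(0)\ne0$ immediately develops a nonzero error.

## IV. Example: A Point Mass

Take $M=mI$, $J=E=I$, and $K_D=kI$, with zero inputs. Then $\dot q=\dot e$, $D=(k-2\lambda m)I$, and

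$$m\ddot e+k\dot e+2\kappa e=0.$$

If $k=2\lambda m$, then $\rho=0$, and (10) says that $\exp(2\lambda t)W$ is constant. This is the classical first integral of the damped oscillator [10], [11]. It also explains the two conditions in (7): the first makes this reference oscillator underdamped, and the second says that the actual damping is at least the reference damping.

For general $k$, identity (10) reads

$$\dot W=-(k-\lambda m)\|\dot e\|^2-\lambda k\,e^T\dot e-2\lambda\kappa\|e\|^2.$$

The values $m=\kappa=\alpha=1$ and $k=10$ satisfy (7). At $\dot e=-e/2$, they give $\dot W=\frac34\|e\|^2$. By scaling, no sublevel set $\{\mathcal V\le c\}$ with $c>0$ is invariant in the unconstrained state space. So (7) alone does not suffice in Corollary 2, and the state constraints cannot simply be deleted from Theorem 1.

## V. Conclusion

The approximate simulation theorem of [1] follows, under its original hypotheses and with constants at least as good, from the completed square (9) and the identity (10). The same identity gives passivity and, for bounded $M$ and $E$ and small $\alpha$, an ultimate error bound that depends only on the inputs. All of these statements concern the interface (4) itself. Extending the last bound to controllers that add null-space forces, or that depart from (4) to respect contact and torque limits, would require estimates on those additional forces.
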